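# On Remote Estimation with Multiple Communication Channels at the Stability Boundary

Claude

*Autonomous unpublished manuscript*

*Abstract*—A sensor observes an unstable vector Gauss–Markov source with nondegenerate noise. In each slot it stays silent, sends a packet over a cheap channel, or reveals the state over a perfect channel, and the decoder knows which action was taken. The cheap channel is a Gaussian channel with feedback, a noiseless finite-alphabet channel, or both. We allow arbitrary causal scheduling and coding with common randomness, under long-run average constraints on power and on the usage rates $R_1,R_2$ of the two channels. We assume that the capacity of the cheap channel, silence included, exceeds the entropy produced by the unstable modes. That channel alone then gives finite mean squared error exactly when $R_1$ exceeds a critical rate $p$. We show that, as $(R_1,R_2)\to(p,0)$, the logarithm of the optimal error has the order of the positive root $w$ of $\lambda(R_1-p)w^2+R_2w^3=1$, where $\lambda>0$ is explicit. The error thus grows as $\exp\Theta((R_1-p)^{-1/2})$ when $R_2=0$, and as $\exp\Theta(R_2^{-1/3})$ when $R_1=p$. For noiseless packets we obtain the exact constant in the exponent. For large communication costs, and at every signal-to-noise ratio, we also obtain the leading-order price below which the perfect channel saves a fixed fraction of the total cost.

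## I. INTRODUCTION

A wireless sensor that reports on an unstable plant must transmit often enough to keep up with it. Each transmission drains the battery, so a designer would like to operate near the smallest rate that keeps the error finite. Whether this is practical depends on how fast the error grows near that rate, and on how much a rarely used but reliable second link can help.

For a perfect channel, optimal scheduling of Markov sources was studied in [1]–[3], where threshold policies were shown to be optimal for scalar and isotropic models. Gao, Akyol and Başar introduced channel noise in [4]. In [5] they let the sensor choose among silence, a cheap noisy channel and a costly perfect channel. They showed that symmetric thresholds can then fail, and they solved the problem for an i.i.d. source with a one-bit side channel, symmetric scheduling and piecewise affine codes. They left Markov sources open.

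For unstable sources, data-rate theorems identify when a finite error is possible [6], [7]. Pearson, Hespanha and Liberzon [8] found the corresponding condition for a noiseless alphabet in which silence is free, and Khina et al. [9] designed greedy quantizers with a silent symbol. The standard tool for the *size* of the error is the directed-information bound [10], [11]. For a scalar source, when the capacity exceeds the critical value by $\delta$, this bound forces an error of order at least $1/\delta$. An always-active Gaussian channel with feedback attains it.

Here we treat the channels of [5] with an unstable linear source and with no restriction on the form of the schedule or the code. Unlike [5], we assume feedback from the Gaussian channel, common randomness, and long-run average constraints. Our main result is a second-order data-rate theorem. Near the stability boundary, the optimal error is $\exp((2+o(1))w/d)$, where $d$ is the number of unstable modes and
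$$\delta+R_2w=\kappa/w^2. \tag{1}$$
For noiseless packets we identify $\kappa$ exactly. With Gaussian noise we confine it between two positive constants, whose ratio tends to one at high signal-to-noise ratio (SNR). In particular, a binding limit on the number of transmissions turns the blow-up $1/\delta$ into $\exp\Theta(\delta^{-1/2})$.

The reason is that a transmission carries more information than a silence. The information owed to the decoder therefore fluctuates like a random walk. An error of $e^{2w/d}$ confines this walk to an interval of length about $w$, and confinement costs about $\kappa/w^2$ nats per slot. A perfect transmission cancels at most about $w$ nats.

Square-root laws caused by confinement are known for buffered fading channels [12] and for codes with bounded running digital sum [13]. Our treatment of the Gaussian channel is inspired by the use of informational variance as an obstruction to finitary coding [14]. Our scheme combines arithmetic coding [15], Schalkwijk–Kailath coding [16] and zooming quantizers [6], [17]. The work here is to show that every estimation strategy contains a confined walk, and to build a code that runs one with an extra loss of only $o(w^{-2})$ per slot.

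Section II formulates the problems. Section III states and proves the main theorem, and Section IV applies it to communication costs. Section V gives an example, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. System Model

The source is
$$X_{t+1}=AX_t+W_t\in\mathbb R^m,\qquad t=0,1,\ldots,$$
where $X_0,W_0,W_1,\ldots$ are i.i.d. $N(0,\Sigma)$ and $\Sigma$ is positive definite. The matrix $A$ has $d\ge1$ eigenvalues of modulus greater than one, counted with multiplicity. Their moduli are $e^{H_1},\ldots,e^{H_d}$, and $H=\sum_jH_j$. Logarithms are natural.

At time $t$ the sensor chooses $U_t\in\{0,1,2\}$, and the decoder receives
$$O_t=\begin{cases}\text{silence},&U_t=0,\\ (S_t,Z_t),\quad Z_t=Y_t+V_t,&U_t=1,\\ X_t,&U_t=2.\end{cases}$$
The sensor chooses $S_t\in\{1,\ldots,M\}$ and $Y_t\in\mathbb R$. The noises $V_t$ are i.i.d. $N(0,1)$ and independent of the source. As in [5], the output reveals $U_t$. The original model of [5] has $M=1$, and its one-bit side channel corresponds to $M=2$. Write $I_t=\mathbf 1_{\{U_t=1\}}$.

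### B. Communication Constraints

Given an SNR $\gamma>0$, we require
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[I_t(Y_t^2-\gamma)]\le0. \tag{2}$$
By $\gamma=0$ we mean that the Gaussian channel is absent, so that a packet consists of $S_t$ alone. The *rate constraint* is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(U_t=i)\le R_i,\qquad i=1,2. \tag{3}$$

### C. Decision Strategies

The sensor and the decoder share randomness that is independent of the source and the channel noise. The triple $(U_t,S_t,Y_t)$ is any measurable function of this randomness, $X_{0:t}$ and $O_{0:t-1}$. The estimate $\hat X_t$ is any measurable function of this randomness and $O_{0:t}$. When $\gamma=0$, the sensor knows the past outputs without a feedback link.

Write $e_t=X_t-\hat X_t$, with $X_{-1}=\hat X_{-1}=0$ and $W_{-1}=X_0$.

### D. Optimization Problems

*Problem with rate constraint:* find $D^*(R_1,R_2)$, the infimum of
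$$D=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|e_t|^2$$
over all strategies satisfying (2) and (3).

*Problem with soft constraint:* given costs $c_1,c_2>0$, find
$$J^*(c_1,c_2)=\inf_{R_1,R_2\ge0}\{D^*(R_1,R_2)+c_1R_1+c_2R_2\}.$$

## III. OPTIMIZATION PROBLEM WITH RATE CONSTRAINT

### A. The optimal error near the stability boundary

Let $h$ be the binary entropy function, and put
$$C_0=\log M+\tfrac12\log(1+\gamma),\qquad C(q)=h(q)+qC_0.$$
The function $C$ is strictly concave, with maximum $\log(1+M\sqrt{1+\gamma})$.

**Assumption 1.** $H<\log(1+M\sqrt{1+\gamma})$.

Let $p$ be the smallest root of $C(p)=H$. Define
$$\lambda=C'(p)=C_0+\log\frac{1-p}{p}>0,\qquad \sigma^2=p(1-p)\lambda^2,\qquad \kappa_+=\frac{\pi^2\sigma^2}{2},$$
and $\delta=\lambda(R_1-p)$. Put $v=p/2$ if $\gamma>0$, and $v=0$ if $\gamma=0$. If $\kappa>0$, and if $\delta>0$ or $R_2>0$, then (1) has a unique positive root, which we denote by $w_\kappa$.

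**Theorem 1.** *Under Assumption 1, $D^*(R_1,R_2)$ is finite if and only if $R_1>p$ or $R_2>0$. There is a constant $\kappa_-\in(0,\kappa_+]$, depending only on $\sigma^2$ and $v$, such that*
$$(1-o(1))\,w_{\kappa_-}\le\frac d2\log D^*(R_1,R_2)\le(1+o(1))\,w_{\kappa_+}$$
*as $(R_1,R_2)\to(p,0)$ in this region. If $\gamma=0$, then $\kappa_-=\kappa_+$. In general, $\kappa_-/\kappa_+\to1$ as $v/\sigma^2\to0$.*

For $\gamma>0$ we have $v/\sigma^2=1/(2(1-p)\lambda^2)$, which tends to zero as $\gamma\to\infty$ or as $H\to0$. Substitution in (1) gives
$$w_\kappa\le w_{s^2\kappa}\le s\,w_\kappa\qquad(s\ge1), \tag{4}$$
so the two bounds always have the same order.

**Corollary 1.** *Let Assumption 1 hold, and let $(R_1,R_2)\to(p,0)$.*

*(i) If $R_2=0<\delta$, then $\log D^*=\Theta(\delta^{-1/2})$. For $\gamma=0$, $\log D^*\sim(\pi\sigma/d)\sqrt{2/\delta}$.*

*(ii) If $\delta=0<R_2$, then $\log D^*=\Theta(R_2^{-1/3})$. For $\gamma=0$, $\log D^*\sim(2/d)(\kappa_+/R_2)^{1/3}$.*

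*(iii) If $\delta<0<R_2=o(|\delta|^{3/2})$, then $\log D^*\sim2|\delta|/(dR_2)$ for every $\gamma\ge0$.*

Each case follows by solving (1). Theorem 1 rests on two propositions, both under Assumption 1.

**Proposition 1.** *There is a constant $\kappa_-$ with the properties listed in Theorem 1 such that the following holds. For every $\varepsilon>0$, all large $w$, and all $R_1,R_2\ge0$,*
$$D^*\le e^{2w/d}\quad\Longrightarrow\quad\delta+(1+\varepsilon)R_2w\ge\frac{\kappa_--\varepsilon}{w^2}.$$

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there is $\theta>0$ such that, for all large $w$ and all $R_1,R_2\ge0$ with $\delta\ge-\theta/4$,*
$$\delta+R_2w\ge\frac{\kappa_++\varepsilon}{w^2}\quad\Longrightarrow\quad D^*\le e^{2(1+7\varepsilon)w/d}.$$

In the proofs, $L=\lceil w^{1/4}\rceil$, and $K$ denotes constants independent of $w$. A quantity is *negligible* if it is $O(w^{-k})$ for every $k$. An event holds *with high probability* (whp) if its complement has negligible probability.

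We take $A$ in real Jordan form. This changes $D$ by a bounded factor, which both proofs absorb. The unstable part of $A$ is denoted by $A_u$, so $|\det A_u|=e^H$. When $\gamma=0$, all terms involving $Y_t$, $Z_t$ or $V_t$ are omitted.

### B. Lower bound

Fix a strategy. Let $x_t\in\mathbb R^d$ be the unstable coordinates of $X_t$, and let $\mathcal F_t$ be generated by the common randomness and $O_{0:t-1}$. The noise $W_{t-1}$ is independent of $(X_{t-1},\mathcal F_t)$. Hence $x_t$ has a conditional density $\pi_t$ given $\mathcal F_t$, bounded by the maximum $\varphi_0$ of the density of the unstable part of $W_{t-1}$. Define the *backlog*
$$Q_t=\log\frac{\varphi_0}{\pi_t(x_t)}\ge0.$$

**Lemma 1.** *For $w,z\ge0$,*
$$\mathbb P(Q_t>w+z)\le K\big(1+e^{-2w/d}\,\mathbb E|e_{t-1}|^2\big)e^{-z/(2d)}.$$

**Proof.** Consider the ball of radius $e^{(w+z/2)/d}$ around the unstable part of $A\hat X_{t-1}$. By Markov's inequality, $x_t$ lies outside it with probability at most $K(1+\mathbb E|e_{t-1}|^2)e^{-(2w+z)/d}$. The part of the ball on which $\pi_t<\varphi_0e^{-w-z}$ has $\pi_t$-measure at most $Ke^{-z/2}$. ∎

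Next we introduce a reference law $r$ for one output. Under $r$, silence has probability $1-p$. With probability $p$ the output is $(S,Z)$, where $S$ is uniform and $Z\sim N(0,1+\gamma)$ is independent of $S$. We also write $r$ for its density, and $\mathbb E_r$ for expectation under i.i.d. outputs with this law. Put
$$\alpha_t=\lambda(I_t-p)+\frac{I_t}{2}\Big(\frac{Z_t^2}{1+\gamma}-1\Big),\qquad \beta_t=\frac{I_t}{2}(V_t^2-1).$$
For $\gamma=0$ this means $\alpha_t=\lambda(I_t-p)$ and $\beta_t=0$. Let $\varphi$ be the standard normal density. Since $H=\lambda p-\log(1-p)$, we have, whenever $U_t\ne2$,
$$\log\frac{\varphi(V_t)^{I_t}}{r(O_t)}=H+\alpha_t-\beta_t. \tag{5}$$
For $s\le t$, let $\mathcal G_{s,t}$ be the event that the perfect channel is not used in slots $s,\ldots,t-1$. Define
$$\Lambda_{s,t}=Q_t-Q_s+\sum_{k=s}^{t-1}(\alpha_k-\beta_k).$$
This additive quantity measures the capacity wasted between $s$ and $t$.

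**Lemma 2.** *For every measurable $f\ge0$,*
$$\mathbb E\big[e^{-\Lambda_{s,t}}f(O_{s:t-1});\,\mathcal G_{s,t}\big]\le\mathbb E_rf.$$

**Proof.** By (5), on $\mathcal G_{s,t}$,
$$e^{-\Lambda_{s,t}}=e^{(t-s)H}\,\frac{\pi_t(x_t)}{\pi_s(x_s)}\prod_{k=s}^{t-1}\frac{r(O_k)}{\varphi(V_k)^{I_k}}.$$
Condition on $\mathcal F_s$ and the whole source path. The inputs are then functions of the earlier outputs. At an output string $o$ without perfect transmissions, the conditional density of $O_{s:t-1}$ is therefore either zero or $\prod_k\varphi(V_k)^{I_k}$. So the conditional expectation is at most
$$e^{(t-s)H}\int f(o)\,\frac{\pi_t^o(x_t)}{\pi_s(x_s)}\prod_kr(o_k)\,do,$$
where $\pi_t^o$ is a version of $\pi_t$ that is a probability density for every $o$.

Now $x_t=A_u^{t-s}x_s+N$, with $N$ independent of $(x_s,\mathcal F_s)$. Hence, for each fixed $o$,
$$\mathbb E\Big[\frac{\pi_t^o(x_t)}{\pi_s(x_s)}\,\Big|\,\mathcal F_s,N\Big]\le\int\pi_t^o(A_u^{t-s}x+N)\,dx=e^{-(t-s)H}.$$
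Tonelli's theorem completes the proof. ∎

The plan for Proposition 1 is as follows. A strategy that violates it wastes very little capacity. Its outputs must then be confined, and Lemma 2 shows that confined outputs waste too much.

**Proof of Proposition 1.** The constant $\kappa_-$ is specified in Step 3. Suppose that, along a sequence $w\to\infty$, there are rates and strategies with $D\le Ke^{2w/d}$ and
$$\delta+(1+\varepsilon)R_2w<(\kappa_--\varepsilon)/w^2. \tag{6}$$
In particular, $R_1\le p+o(1)$.

Fix $\tau>0$ and let $n=\lceil\tau w^2\rceil$. For each strategy, $\mathbb E|e_{T-1}|^2=O(T)$, so Lemma 1 gives $\mathbb EQ_T=O(\log T)$. Choose a multiple $T$ of $n$ so large that $\mathbb EQ_T/T\le w^{-10}$, and that the time averages defining $D$, (2) and (3) exceed their limiting bounds by at most $w^{-10}$.

Split the horizon into blocks of $n$ slots and choose one uniformly at random. From now on, $\mathbb P$ and $\mathbb E$ include this choice, and time in the chosen block runs from $0$ to $n$. By Lemma 1, the quantities
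$$\mathbb P\big(\max_{t\le n}Q_t>w+L\big)\quad\text{and}\quad\sum_{t\le n}\mathbb E(Q_t-w-L)^+ \tag{7}$$
are negligible.

*Step 1: the waste is bounded.* Let $\Lambda$ be the sum of $\Lambda_{t,t+1}$ over the slots of the block with $U_t\ne2$. Over the whole horizon, $Q\ge0$ gives
$$\sum_{t:U_t\ne2}(Q_{t+1}-Q_t)\le Q_T+\sum_{t:U_t=2}Q_t.$$
Moreover,
$$\mathbb E(\alpha_t-\beta_t)=\lambda(\mathbb EI_t-p)+\frac{\mathbb E[I_t(Y_t^2-\gamma)]}{2(1+\gamma)},$$
and $\alpha_t-\beta_t=-\lambda p$ when $U_t=2$. Together with (2), (3) and (7), these facts yield
$$\mathbb E\Lambda\le n\big[\delta+R_2(w+L+\lambda p)\big]+o(1).$$

Let
$$\Xi=\max_{0\le s\le t\le n}(-\Lambda_{s,t})\mathbf 1_{\mathcal G_{s,t}}\ge0.$$
Lemma 2 with $f=1$ gives $\mathbb P(\Xi>z)\le(n+1)^2e^{-z}$, so $\mathbb E(\Xi-L)^+$ is negligible. If the block contains $k\ge1$ perfect transmissions, they cut it into at most $k+1$ pieces, and
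$$\Lambda\ge-(k+1)\Xi\ge-2kL-2n(\Xi-L)^+.$$
Write $\mathcal G=\mathcal G_{0,n}$. Using (6), we obtain
$$\begin{aligned}\mathbb E[\Lambda;\mathcal G]&\le n\big[\delta+R_2(w+3L+\lambda p)\big]+o(1)\\&\le\tau(\kappa_--\varepsilon)-\tfrac12\varepsilon w\,nR_2+o(1).\end{aligned} \tag{8}$$
Lemma 2 and the inequality $x\ge1-e^{-x}$ show that the left side is at least $-1$. Therefore $nR_2\to0$ and $\mathbb P(\mathcal G)\to1$.

Now let $g$ be any function of the outputs in the block, bounded uniformly in $w$. Apply Lemma 2 with $f=e^g/\mathbb E_re^g$. The same inequality gives $\mathbb E[\Lambda-\log f;\mathcal G]\ge\mathbb P(\mathcal G)-1$. By (8),
$$\tau(\kappa_--\varepsilon)\ge\limsup_{w\to\infty}\big(\mathbb E[g;\mathcal G]-\log\mathbb E_re^g\big). \tag{9}$$

*Step 2: the walk is confined.* On $\mathcal G$, additivity gives $-\Xi\le\Lambda_{0,t}\le\Lambda+\Xi$ for all $t\le n$. The nonnegative variables $\Xi$ and $(\Lambda+\Xi)\mathbf 1_{\mathcal G}$ have mean $O(L)$. Hence $\max_t|\Lambda_{0,t}|/w\to0$ in probability.

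Put $\bar\alpha_t=\sum_{k<t}\alpha_k$ and $\bar\beta_t=\sum_{k<t}\beta_k$. Then $\bar\alpha_t-\bar\beta_t=\Lambda_{0,t}+Q_0-Q_t$. Let "range" denote the maximum minus the minimum over $0\le t\le n$. By (7), for each $\zeta>0$,
$$\mathbb P\big(\operatorname{range}(\bar\alpha-\bar\beta)\le(1+\zeta)w\big)\to1. \tag{10}$$
Under the actual law, $\bar\beta$ is a martingale with
$$\mathbb E\bar\beta_n^2\le n(v+o(1)). \tag{11}$$
On the other hand, $\bar\alpha$ is a function of the outputs. Under $r$, it is a centered random walk with step variance $\sigma^2+v$, which is strictly larger than $v$.

*Step 3: two tests.* The first test detects this difference in variance. Let $\mathcal N$ be standard normal, and choose $B$ such that
$$\mathbb E\min\{(\sigma^2+v)\mathcal N^2,B\}\ge v+\tfrac34\sigma^2.$$
Put $\eta=\sigma^2/(2B^2)$, take $\tau=\tau_1:=256B/\sigma^4$, and let $g=-\eta\min\{\bar\alpha_n^2/n,B\}$.

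The map $x\mapsto\min\{x^2,B\}$ is $2\sqrt B$-Lipschitz. Thus (10) with $\zeta=1$, together with (11), gives
$$\mathbb E[g;\mathcal G]\ge-\eta\big(v+4\sqrt{B/\tau_1}\big)-o(1)=-\eta\big(v+\tfrac14\sigma^2\big)-o(1).$$
The central limit theorem and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
$$\log\mathbb E_re^g\le-\eta\big(v+\tfrac34\sigma^2\big)+\tfrac12\eta^2B^2+o(1).$$
So (9) implies $\kappa_--\varepsilon\ge\kappa_1:=\eta\sigma^2/(4\tau_1)>0$.

The second test detects confinement of the whole path. For $\tau,\zeta>0$, let $P_0>0$ be the probability that standard Brownian motion has range at most $1+3\zeta$ on $[0,\sigma^2\tau]$. Take
$$g=\log(1/P_0)\,\mathbf 1_{\{\operatorname{range}\bar\alpha\le(1+3\zeta)w\}}.$$
Donsker's theorem gives $\limsup\mathbb E_re^g\le2$. Doob's inequality and (11) give $\mathbb P(\max_t|\bar\beta_t|>\zeta w)\le v\tau/\zeta^2+o(1)$. By (9) and (10),
$$\kappa_--\varepsilon\ge\kappa_2(\tau,\zeta):=\frac{(1-v\tau/\zeta^2)\log(1/P_0)-\log2}{\tau}.$$

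Both $\kappa_1$ and $\sup\kappa_2$ depend only on $\sigma^2$ and $v$. We therefore have a contradiction for
$$\kappa_-:=\min\big\{\kappa_+,\ \max\{\kappa_1,\ \sup_{\tau,\zeta}\kappa_2(\tau,\zeta)\}\big\}.$$

It remains to compare $\kappa_-$ with $\kappa_+$. Brownian motion stays in a fixed interval of length $\ell$ until time $u$ with probability at most $Ke^{-\pi^2u/(2\ell^2)}$. A path from $0$ with range at most $1+3\zeta$ lies in one of finitely many fixed intervals of length $1+4\zeta$. Hence
$$\liminf_{\sigma^2\tau\to\infty}\frac{\log(1/P_0)}{\sigma^2\tau}\ge\frac{\pi^2}{2(1+4\zeta)^2}.$$
Choose $\zeta$ small, then $\sigma^2\tau$ large, and then let $v/\sigma^2\to0$. This shows that $\kappa_-/\kappa_+\to1$, and that $\kappa_-=\kappa_+$ when $v=0$. ∎

**Remark 1.** Removing feedback, or imposing the per-slot power constraint of [5], only shrinks the class of strategies. Proposition 1 therefore holds in those settings too.

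### C. Upper bound

We first design the law of the transmission pattern, then a code that generates the pattern from the source, and finally a procedure that recovers from rare failures.

Fix $\varepsilon\in(0,1)$. The constant $\theta>0$ will be small in terms of $\varepsilon$, with $2\theta\le d\min_jH_j$. Constants in $O(\theta)$ depend only on the model. To keep some power in reserve, we design for $\gamma'=\gamma(1-w^{-3})$. Let $\tilde C_0,\tilde C$ be $C_0,C$ with $\gamma'$ in place of $\gamma$.

Given a drift function $\mu:\mathbb R\to[-\theta,\theta]$, let $q(b)$ be the root near $p$ of $\tilde C(q)=H-\mu(b)$. Define a Markov chain by setting $q_t=q(b_t)$, drawing $I_t\sim\mathrm{Bernoulli}(q_t)$, and putting
$$b_{t+1}=b_t+H-\begin{cases}\tilde C_0-\log q_t,&I_t=1,\\-\log(1-q_t),&I_t=0.\end{cases} \tag{12}$$
For large $w$, its increments are bounded, with conditional mean $\mu(b_t)$ and conditional second moment $\sigma^2+O(\theta)$. Since $C''(p)=-1/(p(1-p))$, Taylor's formula gives
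$$\lambda(q(b)-p)=-\mu(b)+(1+O(\theta))\frac{\mu(b)^2}{2\sigma^2}+O(w^{-3}). \tag{13}$$

We run the chain for $n$ slots, with one of two choices.

* *Flat chain.* Take $n=\lceil w^5\rceil$ and $b_0=(\frac12+2\varepsilon)w$. For $|b-b_0|<w/2$, let $\mu(b)$ be
$$-\frac{\pi\sigma^2}{w}\tan\frac{\pi(b-b_0)}{w}$$
clipped to $[-\theta,\theta]$. Extend $\mu$ continuously by constants outside this interval.
* *Ramp chain,* with parameter $\xi\in[w^{-1/2},\theta/2]$. Take $n=\lceil w/\xi\rceil$, $b_0=2\varepsilon w$ and $\mu\equiv(1+\varepsilon)\xi$.

All estimates below are uniform in $\xi$.

**Lemma 3.** *For small $\theta$ and large $w$, both chains satisfy the following whp:*

*(i) $\varepsilon w\le b_t\le(1+4\varepsilon)w$ for all $t\le n$;*

*(ii) $b_t-b_s\le2\theta(t-s)+L$ for all $s\le t\le n$;*

*(iii) any $L^2$ consecutive slots contain at least $pL^2/2$ transmissions, and any $L$ consecutive slots contain a silence.*

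*Moreover, $\lambda\big(n^{-1}\sum_{t<n}\mathbb EI_t-p\big)$ is at most $(\kappa_++\varepsilon/2)/w^2$ for the flat chain, and at most $-(1+\varepsilon/2)\xi$ for the ramp chain.*

**Proof.** By Azuma's inequality, the martingale part of $b_t-b_s$ exceeds $\theta(t-s)+L$ in absolute value with probability at most $2e^{-\theta L/K}$. Whp this happens for no pair $(s,t)$, which gives (ii). It also gives (i) for the flat chain, because throughout an excursion outside $[b_0-w/2,b_0+w/2]$ the drift points inward and has size $\theta$.

For the ramp chain, $n\le w^{3/2}+1$, so whp $|b_t-b_0-\mu t|\le\varepsilon w/2$ for all $t\le n$. This gives (i). Property (iii) follows from $q_t\in[3p/4,(1+p)/2]$, Azuma's inequality and a union bound.

The last assertion for the ramp chain is immediate from (13). For the flat chain, let $f'=-\mu$ and $f(b_0)=0$, so that $f\ge0$. Almost everywhere,
$$0\le f''\le\psi:=\frac{\pi^2\sigma^2}{w^2}+\frac{\mu^2}{\sigma^2},\qquad|\psi'|\le\frac{2\theta}{\sigma^2}\psi.$$
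Thus $\psi$ changes by a factor $1+O(\theta)$ over one step, and
$$\mathbb E[f(b_{t+1})-f(b_t)\mid b_t]\le-\mu(b_t)^2+(1+O(\theta))\frac{\sigma^2}{2}\psi(b_t).$$
Summing over $t$ and using $f\ge0$, we get
$$\frac1n\sum_{t<n}\mathbb E\mu(b_t)^2\le(1+O(\theta))\frac{\pi^2\sigma^4}{w^2}.$$
Also $\sum_{t<n}\mathbb E\mu(b_t)=\mathbb Eb_n-b_0=O(w)$, by (i) and the boundedness of the increments. Substitution in (13) gives the bound $(1+O(\theta))\kappa_+/w^2+O(w^{-3})$. ∎

**Lemma 4.** *Suppose that a period of $n$ slots starts at time $0$ with $|e_{-1}|\le w$. For either chain there is a code, not using the perfect channel, with the following properties conditionally on the past.*

*(a) The law of $I_{0:n-1}$ is within negligible total variation distance of its law under the chain.*

*(b) The decoder's estimates $\tilde X_t$ satisfy $|X_t-\tilde X_t|\le e^{(1+5\varepsilon)w/d}$ for all $t<n$, whp.*

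*(c) $\mathbb E[I_tY_t^2]\le\gamma'(1+O(2^{-L}))\,\mathbb EI_t$.*

**Proof.** Subtract the known vector $A^{t+1}\hat X_{-1}$ from $X_t$. The coordinates belonging to eigenvalues of modulus at most one are then whp bounded by a power of $w$, and we estimate them by zero. Let $x_t$ denote the unstable coordinates.

*Source bits.* The vectors $\Theta_t=A_u^{-t}x_t$ converge to a limit $\Theta$. Gaussian tail bounds show that whp, for all $t\le n$ and $j\le d$,
$$|\Theta|\le e^L,\qquad|\Theta_t^{(j)}-\Theta^{(j)}|\le e^{L-tH_j}. \tag{14}$$
Let $\Omega$ be a fresh shared uniform point of $[0,1)^d$, and put
$$\omega=e^{-b_0/d}\Theta+\Omega\pmod 1.$$
The binary digits of $\omega$ are independent fair bits, and whp the reduction modulo one has no effect. We first describe an ideal sensor that knows $\omega$.

If $k_j$ digits of coordinate $j$ have been drawn, its *level* in slot $t$ is
$$B_j=b_0/d+tH_j-k_j\log2.$$
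To *draw a bit* means to take the next digit of a coordinate of highest level, with ties broken by index. Each drawn bit is appended to the binary expansion of one of two numbers $F,G\in[0,1)$. Let $k_F,k_G$ count their digits so far.

*Digital stream.* Both parties keep an interval $J\ni F$, initially $[0,1)$, whose endpoints are multiples of $2^{-k_F}$. They compute $b_t$ and $q_t$ from the past transmissions by (12). At the start of slot $t$, bits are drawn into $F$ until $2^{k_F}|J|\ge2^L$. At that point $2^{k_F}|J|<2^{L+1}$.

Split $J$ into $M+1$ intervals of relative lengths $1-q_t,\ q_t/M,\ldots,q_t/M$, rounding the endpoints to the grid. The interval that contains $F$ is determined by the digits already drawn. It selects silence or a symbol $S_t$, and becomes the new $J$.

*Analog stream* (only if $\gamma>0$). Put $g=\sqrt{1+\gamma'}$. Suppose that $i$ transmissions have occurred and the decoder holds $\hat G_i$, where $\hat G_0=0$. At the start of the slot, bits are drawn into $G$ until $2^{k_G}\ge2^Lg^i$. Let $G'$ be the number formed by the digits drawn so far. If $I_t=1$, set
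$$Y_t=\sqrt{\gamma'}\,g^i(G'-\hat G_i),\qquad\hat G_{i+1}=\hat G_i+\sqrt{\gamma'}\,g^{-i-2}Z_t.$$
The normalized error $\nu_i=g^i(G-\hat G_i)$ obeys
$$\nu_{i+1}=\big(\nu_i-\sqrt{\gamma'}\,V_t+O(2^{-L})\big)/g.$$
The bits, the transmission pattern and the $O(2^{-L})$ terms do not depend on the channel noise in this period. Given them, $\nu_i$ is Gaussian with mean $g^{-i}G+O(2^{-L})$ and variance $1-g^{-2i}$. This proves (c), whatever the values of the bits. It also shows that whp $|\nu_i|\le L$ for all $i\le n$.

*Law of the pattern.* Which digit is drawn, and which stream receives it, depend only on the past silences and symbols. Hence the drawn bits are independent and fair. Given the past silences and symbols, the drawn prefix of $F$ is uniform over the grid points of $J$. Each conditional probability is therefore within $O(2^{-L})$ of its nominal value. This proves (a) for the ideal sensor, so (i)–(iii) of Lemma 3 hold whp. After padding with independent fair bits, $F$ and $G$ are uniform on $[0,1)$.

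*The levels are balanced.* We have
$$(k_F+k_G)\log2=\log(1/|J|)+i\log g+O(L).$$
The rounding errors accumulate to $O(n2^{-L})$, so (12) gives $\sum_jB_j=b_t+O(L)$ throughout slot $t$.

Suppose that coordinate $j$ was last drawn in slot $s$. Its level was then maximal, hence at least $b_s/d-O(L)$. Take $s=0$ if it has never been drawn. By (ii) and $2\theta\le dH_j$,
$$B_j\ge b_s/d+(t-s)H_j-O(L)\ge b_t/d-O(L).$$
Comparison with the sum of the levels yields
$$B_j=b_t/d+O(L)\qquad\text{for all }j. \tag{15}$$

*Causality.* The real sensor draws its bits in slot $t$ from $e^{-b_0/d}\Theta_t+\Omega\pmod1$. Under (14), digit $k$ of coordinate $j$ is correct unless $\omega^{(j)}$ lies within $e^{L-tH_j-b_0/d}$ of a multiple of $2^{-k}$. This has probability at most $2e^{L-B}$, where $B=b_0/d+tH_j-k\log2$.

Take a union bound over the polynomially many triples $(t,j,k)$ with $B\ge\varepsilon w/(2d)$. By (i) and (15), whp these include every draw of the ideal sensor. So the real and ideal runs coincide whp, which proves (a). The real bits also do not depend on the channel noise, so (c) remains valid.

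*Decoding.* In slot $t$, the decoder reads the bits drawn by slot $t-L^2$ from the binary expansions of the left endpoint of $J$ and of $\hat G_i$. By (iii), each stream has drawn at least $3L$ further bits since then.

If a stream now has $k$ digits, the decoder's approximation of it is whp accurate to $2^{2L-k}$. A uniform number lies this close to a multiple of $2^{3L-k}$ with probability at most $2^{1-L}$. A union bound over $3L\le k\le Kn$ shows that whp all the bits are read correctly.

By (15), the decoder thus obtains $\hat\Theta$ with
$$|\hat\Theta^{(j)}-\Theta^{(j)}|\le\exp\big(b_t/d-tH_j+O(L^2)\big).$$
For $t<L^2$ this holds with $\hat\Theta=0$. The decoder estimates $x_t$ by $A_u^t\hat\Theta$. The $t$-th power of the Jordan block containing coordinate $j$ has norm at most $Kn^de^{tH_j}$. Now (14), (i) and $L^2=o(w)$ give (b). ∎

An unstable source amplifies even rare failures without limit. The next lemma provides a way to recover from them.

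**Lemma 5.** *Let $w$ be large and $\rho>w$. Suppose that both parties start a repair at a commonly known time, when the error is $e$. Without using the perfect channel, they can reach a commonly known time at which the error has norm at most $w$. The repair consists of rounds of fixed length and uses inputs bounded independently of $w$. With $\Phi_0=K(\rho+|e|^2/\rho)$, its expected total squared error is at most $K\Phi_0^2$, and it lasts more than $i$ rounds with probability at most $(3/4)^i\Phi_0^2$.*

**Proof.** The image of the unit ball under $A^a$ can be covered by $N_a\le\mathrm{poly}(a)\,e^{aH}$ balls of radius $1/4$. A round has $a$ slots, and its first $a-1$ slots convey one of $N_a+1$ messages.

If $\gamma=0$, Assumption 1 lets us fix $a$ with $(M+1)^{a-1}\ge N_a+1$, so the message is received without error. If $\gamma>0$, take $a=2$ and use widely spaced input amplitudes. The error probability is then at most $\eta$, a constant that we may choose as small as we wish. The sensor learns the decoded message through feedback.

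Both parties keep a scale $s\ge1$, initially $\rho$. If $|e|\le s$, the sensor sends the index of a ball that contains $A^ae/s$. Otherwise it sends "overflow". The decoder propagates its estimate by $A$ during the round. In the last slot, both parties act on the decoded message:

* for a ball with center $z$, they add $sz$ to the estimate and set $s'=\max\{s/2,1\}$;
* for overflow, they set $s'=\Gamma s$, where $\Gamma=4\|A^a\|^2$.

In that last slot the sensor transmits, with zero input, exactly when the new error $e'$ has norm at most $w$. Such a transmission ends the repair.

Define
$$\Phi=\begin{cases}s,&|e|\le s,\\8\Gamma|e|^2/s,&|e|>s,\end{cases}$$
so that $\Phi\ge\max\{s,|e|\}$ and initially $\Phi\le\Phi_0$. Let $N$ be the Gaussian source noise accumulated in the round. We bound the new value $\Phi'$ in three cases.

If a ball index is decoded correctly, then $|e'|\le s/4+|N|$. Thus $|e'|>s'$ forces $|e'|\le2|N|$, and
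$$\Phi'\le\Phi/2+K(1+|N|^2).$$
If overflow is decoded correctly, then $s'\le\Phi/8$ and $8\Gamma|e'|^2/s'\le\Phi/2+16|N|^2$, so the same bound holds. If the message is decoded incorrectly, then $s/2\le s'\le\Gamma s$ and $|e'|\le K(|e|+s)+|N|$. Hence $\Phi'\le K(\Phi+|N|^2)$, with $K$ independent of $\eta$.

For small $\eta$ it follows that $\mathbb E[\Phi'^2\mid\text{past}]\le\Phi^2/2+K$. At the start of every round $\Phi>w$, so this is at most $\frac34\Phi^2$. Iterating proves both assertions. ∎

**Proof of Proposition 2.** Put $\rho=e^{(1+6\varepsilon)w/d}$. We work in cycles, each of which starts with $|e_{-1}|\le w$ and runs the code of Lemma 4.

The decoder sets $\hat X_t=\tilde X_t$ if $t<n$ and $|\tilde X_t-A\hat X_{t-1}|\le\rho$. Otherwise it sets $\hat X_t=A\hat X_{t-1}$. Under this rule we always have
$$|e_t|\le\|A\|\,|e_{t-1}|+|W_{t-1}|+\rho. \tag{16}$$
By Lemma 4(b), whp $\hat X_t=\tilde X_t$ for all $t<n$. The sensor abandons the code at the first slot $t$ with $t=n$ or $|e_{t-1}|>\rho$. Whp this slot is $t=n$.

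*Ramp cycles.* In that slot the sensor uses the perfect channel, which ends the cycle. The mean cycle length is at least $n\ge w/\xi$.

*Flat cycles.* From that slot on, the sensor transmits with zero input until $L$ consecutive transmissions have occurred. Both parties start a repair at the first such run in the cycle, even if it occurs by accident. By Lemma 3(iii), accidents have negligible probability, so the mean cycle length is again at least $n$.

By (16), all errors before the repair are at most $K^L(\rho+\max_{-1\le t\le n+L}|W_t|)$. Hence $\mathbb E\Phi_0^2\le e^{O(L)}\rho^2$. By Lemma 5, the duration of the repair has mean $O(w)$ and second moment $O(w^2)$. Its mean energy and mean number of transmissions are $O(w)$.

*Performance.* For both kinds of cycle, the expected total squared error is at most
$$ne^{O(L)}\rho^2\le e^{2(1+7\varepsilon)w/d}.$$
If $\gamma>0$, Lemma 4(c) shows that the code contributes at most $-nw^{-3}/K$ to $\mathbb E\sum_tI_t(Y_t^2-\gamma)$. Abandoning it early cannot increase its energy, and changes its mean number of transmissions negligibly. In a flat cycle this reserve has order $w^2$, which covers the repair. The repair and the run announcing it add only $O(w/n)=O(w^{-4})$ to the transmission rate.

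All these bounds hold conditionally on the past of the cycle. For fixed $w$, the cycle lengths have bounded conditional second moments, so the last cycle overshoots a horizon $T$ by $O(\sqrt T)$ slots in mean. Summing over the cycles that start before $T$ turns the bounds per cycle into long-run bounds.

Put $\delta_0=(\kappa_++\varepsilon)/w^2$. By Lemma 3, both strategies satisfy (2) and have $D\le e^{2(1+7\varepsilon)w/d}$. They satisfy (3) with
$$(\delta,R_2)=(\delta_0,0)\quad\text{(flat)},\qquad(\delta,R_2)=(-\xi,\xi/w)\quad\text{(ramp)}.$$

Finally, let $(\delta,R_2)$ be as in the proposition, and put $x=\delta_0-\delta$. Then $x\le R_2w$ and $x\le\theta/2$. If $x\le0$, use the flat strategy. If $x\ge w^{-1/2}$, use the ramp strategy with $\xi=x$. Otherwise, toss a shared coin once: with probability $x\sqrt w$ use the ramp strategy with $\xi=w^{-1/2}$, and otherwise use the flat strategy. In each case the given rates are met. ∎

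**Proof of Theorem 1.** If $R_2>0$, periodic use of the perfect channel gives a finite error. If $R_1>p$, so does Proposition 2. If $R_1\le p$ and $R_2=0$, Proposition 1 with $\varepsilon<\kappa_-$ rules out every finite error.

As $(\delta,R_2)\to(0,0)$, each $w_\kappa$ tends to infinity. Proposition 2 with $w=w_{\kappa_++\varepsilon}$ gives
$$\tfrac d2\log D^*\le(1+7\varepsilon)w_{\kappa_++\varepsilon}.$$
For $\varepsilon<\kappa_-$, Proposition 1 applied to each fixed large $w$ shows that $D^*\to\infty$. Applied to $w=\frac d2\log D^*$, it then gives $(1+\varepsilon)w\ge w_{\kappa_--\varepsilon}$. Use (4) and let $\varepsilon\to0$. ∎

## IV. OPTIMIZATION PROBLEM WITH SOFT CONSTRAINT

The term $R_2w$ in (1) does not involve $\kappa$. It therefore gives a sharp exchange rate between the two channels at every SNR.

**Theorem 2.** *Let Assumption 1 hold. Let $c_1\to\infty$, with $c_2/(c_1\log c_1)\to u\in[0,\infty]$.*

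*(i) If $u>d/(2\lambda)$, then*
$$\frac{4\kappa_--o(1)}{\lambda d^2}\le\Big(\frac{J^*}{c_1}-p\Big)\log^2c_1\le\frac{4\kappa_++o(1)}{\lambda d^2}.$$
*The upper bound is attained without the perfect channel.*

*(ii) If $u<d/(2\lambda)$, then $\limsup J^*/c_1<p$, whereas every strategy with $R_2=0$ costs at least $c_1p$.*

**Proof.** For the upper bounds, choose $w$ so that $e^{2(1+7\varepsilon)w/d}=c_1^{1-\varepsilon}$. Proposition 2 with $R_2=0$ and $\delta=(\kappa_++\varepsilon)/w^2$ gives the upper bound in (i), on letting $\varepsilon\to0$.

For (ii), fix a small $x>0$, and take $\delta=-x$ and $R_2=(x+(\kappa_++\varepsilon)/w^2)/w$. Proposition 2 gives
$$\frac{J^*}{c_1}\le p-x\Big(\frac1\lambda-\frac{2u(1+7\varepsilon)}{d(1-\varepsilon)}\Big)+o(1).$$
The bracket is positive for small $\varepsilon$. The assertion about $R_2=0$ follows from Theorem 1.

For the lower bound in (i), the upper bound and $p<1$ let us restrict to rates with $D^*\le c_1$. Apply Proposition 1 with $w=\frac d2\log c_1$. For small $\varepsilon$ and large $c_1$ we have $\lambda c_2/c_1\ge(1+\varepsilon)w$, so
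$$c_1R_1+c_2R_2\ge c_1p+\frac{c_1}{\lambda}\big(\delta+(1+\varepsilon)R_2w\big)\ge c_1p+\frac{c_1(\kappa_--\varepsilon)}{\lambda w^2}.$$
Let $\varepsilon\to0$. ∎

## V. NUMERICAL EXAMPLE

Consider the scalar source with $A=2$ and noiseless one-bit packets, so that $M=2$ and $\gamma=0$. Then $p\approx0.227$, $\lambda\approx1.92$ and $\kappa_-=\kappa_+\approx3.19$. With the constants rounded, Corollary 1 reads
$$\log D^*(R_1,0)\sim\frac{2.58}{\sqrt{R_1-p}},\qquad\log D^*(p,R_2)\sim\frac{2.94}{R_2^{1/3}}.$$
To leading order, dividing the margin $R_1-p$ by four squares the optimal error, while it only multiplies the directed-information bound by four. By Theorem 2, the critical price of a perfect transmission is about $0.26\,c_1\log c_1$.

## VI. CONCLUSIONS

Under Assumption 1, with feedback, common randomness and long-run average constraints, we have determined the order of the logarithm of the optimal error near the stability boundary of the two-channel problem. The cubic equation (1) covers transmission rates above, at and below the critical rate. The source enters it only through $H$, and $d$ converts its root into an error. The constant is exact for noiseless packets.

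Three questions remain open. The first is the exact constant at a fixed SNR $\gamma>0$. Our code does not use the fluctuations of the channel noise to offset those of the schedule, and we do not claim that $\kappa_+$ is optimal there. The second is the Gaussian channel without feedback, for which only our lower bound applies. The third is the boundary case $H=\log(1+M\sqrt{1+\gamma})$. There $\lambda=0$: additional transmissions no longer add capacity, much as in the opportunity threshold of [4], [5], and the fluctuations behind (1) vanish.
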